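\documentclass[12pt]{scrartcl}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,mathrsfs}
\usepackage{hyperref}

\newcommand{\B}{\mathscr{B}}
\newcommand{\Rel}{\mathbf{Rel}}
\newcommand{\BiRel}{\mathbf{BiRel}}
\newcommand{\DistBiRel}{\mathbf{DistBiRel}}
\newcommand{\Del}{\lozenge}
\newcommand{\Cre}{\square}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\tv}[1]{\underline{#1}}
\DeclareMathOperator{\eq}{eq}
\DeclareMathOperator{\Cl}{Cl}
\DeclareMathOperator{\Lang}{Lang}
\DeclareMathOperator{\Case}{Case}

\theoremstyle{plain}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{The Internal Language of a Bicategory of Relations via the One-Point Rule}
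\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Patterson showed that every small bicategory of relations is equivalent to the
classifying category of its internal language, a theory in regular logic. We
give a short proof from the axioms. It rests on one identity, a relational form
of the \emph{one-point rule}, which yields the law of equality, Frobenius
reciprocity, and the formula for composing relations. The axioms of the
classifying category are then inherited and need no formal derivations. The
argument extends to regular logic with product types, and to coherent logic with
product and sum types over small distributive bicategories of relations. In the
last case we drop from the original definition an axiom that makes every hom-set
a singleton, and we correct the formula for one braiding.
\end{abstract}

\section{Introduction}\label{sec:intro}

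Knowledge about relations can be recorded in two styles. The logical style uses
variables and quantifiers. The algebraic style has no variables and builds
relations by composition, product, copying, and deletion. Its axiomatic form is
the \emph{bicategory of relations} of Carboni and Walters \cite{CW87}. In
proposing these bicategories as a format for ontologies, Patterson \cite{Pat17}
showed that nothing is lost in passing from the algebraic style to the logical
one. Every small bicategory of relations $\B$ has a regular theory $\Lang(\B)$,
and the category $\Cl(\Lang(\B))$ made from the formulas of that theory is
equivalent to $\B$.

The original proof has three parts. It derives the axioms of a bicategory of
relations in regular logic, verifies the rules of regular logic in a bicategory
of relations, and checks that the interpretation of formulas preserves each
operation. All three are lists of calculations, many of them left to the reader,
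including the soundness of the rules for substitution and equality.

We remove the first part and reduce the substance of the other two to a single
calculation. In $\Rel$, the calculation says that the predicate
$\exists y.\,R(u,y)\wedge p(u,y)$ is obtained by feeding the output of $R$ into
$p$. In general it reads
\[
  \exists(\widehat R\wedge p)=\tup{1,R}\,p ,
\]
and it is proved by straightening one zig-zag. For a function $R$ this is the
usual one-point rule, which governs equality. The saving comes from allowing $R$
to be any morphism, for then the same identity also gives Frobenius reciprocity
and the formula for composition. The first part of the original proof becomes
unnecessary because the interpretation is an order isomorphism on hom-sets that
preserves the operations. Every axiom therefore passes from $\B$ to
$\Cl(\Lang(\B))$.

\paragraph{How to read this paper}
The proof of the main theorem consists of Section~\ref{sec:birel} and
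Appendix~\ref{app:regular}. We take definitions from \cite{Pat17} but none of
its results. Beyond the elementary theory of symmetric monoidal categories, we
use only the fact that comonoid homomorphisms form a category with finite
products. The dagger, the modular law, and normal forms for Frobenius algebras
play no part.

\paragraph{Organization of paper}
Section~\ref{sec:birel} recalls bicategories of relations and proves the
one-point rule. Section~\ref{sec:logic} states the main theorem and discusses
earlier work. Section~\ref{sec:types} states the extensions to product and sum
types, and Section~\ref{sec:conclusion} concludes. The two appendices specify
the logical systems and complete the proofs.

\section{Bicategories of relations}\label{sec:birel}

As in \cite{Pat17}, composition is written from left to right and $\otimes$ is
taken to be strict. We write $\le$ for 2-morphisms. A morphism $g$ is
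\emph{right adjoint} to $f$ if $1\le fg$ and $gf\le 1$.

\begin{definition}[\cite{CW87}, in the form given in \cite{Pat17}]
A \emph{bicategory of relations} is a symmetric monoidal category
$(\B,\otimes,I,\sigma)$ whose hom-sets are posets, with composition and
$\otimes$ monotone, and with a cocommutative comonoid $(\Delta_A,\Del_A)$ on each
object $A$, such that
\begin{itemize}
\item $\Del_I=1$, $\Del_{A\otimes B}=\Del_A\otimes\Del_B$, and
  $\Delta_{A\otimes B}=(\Delta_A\otimes\Delta_B)(1\otimes\sigma\otimes1)$;
\item $R\Delta\le\Delta(R\otimes R)$ and $R\Del\le\Del$ for every morphism $R$;
\item $\Delta_A$ and $\Del_A$ have right adjoints $\nabla_A$ and $\Cre_A$;
\item $(1\otimes\Delta)(\nabla\otimes1)=\nabla\Delta
  =(\Delta\otimes1)(1\otimes\nabla)$ (the \emph{Frobenius equations}).
\end{itemize}
The morphisms of $\BiRel$ are the monotone strong symmetric monoidal functors
preserving $\Delta$ and $\Del$.
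\end{definition}

Right adjoints are unique, respect $\otimes$, and reverse composition. Hence
$\nabla$ and $\Cre$ satisfy the mirror images of the comonoid laws and of the
equations in the first item. Put $\eta=\Cre\Delta$ and $\epsilon=\nabla\Del$.
The first Frobenius equation gives
$(1\otimes\eta)(\epsilon\otimes1)=(1\otimes\Cre)\nabla\Delta(\Del\otimes1)=1$,
and the second gives the mirror image. These are the \emph{zig-zag identities}
\begin{equation}\label{eq:zigzag}
  (1\otimes\eta)(\epsilon\otimes1)=1=(\eta\otimes1)(1\otimes\epsilon).
\end{equation}

\subsection{Maps and predicates}

A \emph{map} is a morphism for which both inequalities in the second item are
equalities, that is, a comonoid homomorphism. Maps include $\sigma$, $\Delta$,
and $\Del$, and they form a subcategory in which $I$ is terminal and $\otimes$ is
the product \cite{Fox76}. We denote the projections of $U\otimes A$ by
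$\pi=1\otimes\Del$ and $\pi'=\Del\otimes1$.

For \emph{any} morphisms $R,S$ with a common domain, put
$\tup{R,S}=\Delta(R\otimes S)$. On maps this is the pairing of the product. It is
associative with unit $\tup{}=\Del$, so longer tuples need no brackets. Directly
from the definitions,
\begin{equation}\label{eq:tuples}
\begin{aligned}
  \tup{R,S}(R'\otimes S')&=\tup{RR',SS'}, &\qquad \tup{R,S}\sigma&=\tup{S,R},\\
  f\tup{R,S}&=\tup{fR,fS}\quad(f\text{ a map}), & \tup{\pi R,\pi'S}&=R\otimes S.
\end{aligned}
\end{equation}
Since $\sigma_{I,A}=1$, an entry with codomain $I$ can be moved freely within a
tuple.

A \emph{predicate} on $U$ is a morphism $U\to I$. We use four operations, each of
which has its usual meaning in $\Rel$.

\paragraph{Conjunction}
Put $\top=\Del$ and $p\wedge q=\tup{p,q}$. The second item of the definition says
that $p\le\top$ and $p\le p\wedge p$. As $\wedge$ is monotone with unit $\top$,
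it is the meet. Precomposition with a map preserves $\top$ and $\wedge$.

\paragraph{Quantification}
For a predicate $p$ on $U\otimes A$, put $\exists_A\,p=(1\otimes\Cre_A)p$. Since
$1\otimes\Cre$ is right adjoint to $\pi$, and
$f(1\otimes\Cre)=(1\otimes\Cre)(f\otimes1)$, we have
\begin{equation}\label{eq:exists}
  \exists p\le q\iff p\le\pi q,\qquad f\,\exists p=\exists\big((f\otimes1)p\big).
\end{equation}
Also $\exists_{A\otimes B}=\exists_A\exists_B$, and $\exists_I$ is the identity.

\paragraph{Equality}
For $R,S:U\to A$, put $\eq(R,S)=\tup{R,S}\epsilon$. In $\Rel$ this holds at $u$
when $R$ and $S$ share a value at $u$. It is symmetric because
$\sigma\epsilon=\epsilon$. For a map $f$,
\begin{equation}\label{eq:eq}
\begin{gathered}
  f\eq(R,S)=\eq(fR,fS),\qquad \eq(f,f)=\top,\\
  \eq(\tup{R,R'},\tup{S,S'})=\eq(R,S)\wedge\eq(R',S').
\end{gathered}
\end{equation}
The second equation holds because $\top=f\Del\le f\Delta\nabla\Del=\eq(f,f)$. The
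other two follow from \eqref{eq:tuples} and
$\epsilon_{A\otimes B}=(1\otimes\sigma\otimes1)(\epsilon_A\otimes\epsilon_B)$.

\paragraph{Graphs}
The \emph{graph} of $R:U\to A$ is the predicate
$\widehat R=(R\otimes1)\epsilon=\eq(\pi R,\pi')$. By \eqref{eq:zigzag}, taking
graphs is an order isomorphism
\begin{equation}\label{eq:graph}
  \B(U,A)\cong\B(U\otimes A,I),
\end{equation}
with inverse $p\mapsto(1\otimes\eta)(p\otimes1)$.

\subsection{The one-point rule}

\begin{lemma}[One-point rule]
For every morphism $R:U\to A$ and predicate $p$ on $U\otimes A$,
\[
  \exists(\widehat R\wedge p)=\tup{1,R}\,p .
\]
\end{lemma}
\begin{proof}
We have $\widehat R\wedge p=\tup{\widehat R,1}\,p$, and by \eqref{eq:tuples},
\[
  \tup{\widehat R,1}=\tup{\pi,\widehat R,\pi'}
  =\tup{\pi,\pi R,\pi',\pi'}(1_U\otimes\epsilon\otimes1_A)
  =(\tup{1,R}\otimes\Delta_A)(1_U\otimes\epsilon\otimes1_A).
\]
Precomposing with $1\otimes\Cre$ turns $\Delta_A$ into $\eta_A$. The result is
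$\tup{1,R}$ by \eqref{eq:zigzag}.
\end{proof}

\begin{corollary}
Let $p$ and $q$ be predicates on $U\otimes A$ and $U$, let $a,b:U\to A$ be maps,
and let $R:U\to A$, $S:A\to Z$, $Q:U\to Z$ be morphisms. Then
\begin{align}
  \eq(a,b)\wedge\tup{1,a}p&\le\tup{1,b}p,\label{eq:leibniz}\\
  \exists(\pi q\wedge p)&=q\wedge\exists p,\label{eq:frobenius}\\
  \exists\big(\widehat R\wedge\eq(\pi'S,\pi Q)\big)&=\eq(RS,Q).\label{eq:compose}
\end{align}
\end{corollary}
\begin{proof}
The lemma and \eqref{eq:exists} give $\widehat b\wedge p\le\pi\tup{1,b}p$.
Precompose with $\tup{1,a}$ to get \eqref{eq:leibniz}.

For \eqref{eq:frobenius}, use \eqref{eq:graph} to write $p=\widehat P$. By the
lemma, the left side is $\tup{1,P}(q\otimes\Del)=q\wedge P\Del$. The case
$q=\top$ shows that $P\Del=\exists p$.

For \eqref{eq:compose}, symmetry gives $\eq(\pi'S,\pi Q)=(Q\otimes S)\epsilon$.
By the lemma, the left side is $\tup{1,R}(Q\otimes S)\epsilon=\eq(Q,RS)$.
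\end{proof}

\section{Categorical logic}\label{sec:logic}

The operations just defined interpret the connectives $\top,\wedge,\exists,=$ of
regular logic. The \emph{internal language} $\Lang(\B)$ has a type for each
object of $\B$, a relation symbol for each predicate, and an axiom for each
sequent that is true under this interpretation. The \emph{classifying category}
of a theory has lists of types as objects and formulas, up to provable
equivalence, as morphisms. Appendix~\ref{app:regular} gives the formal
definitions and proves the main theorem.

\begin{theorem}
Let $\B$ be a small bicategory of relations and $\Lang(\B)$ its internal language
in typed regular logic. Then $\Cl(\Lang(\B))$ is a bicategory of relations, and
$\Cl(\Lang(\B))\simeq\B$ in $\BiRel$.
\end{theorem}

Laws \eqref{eq:leibniz} and \eqref{eq:frobenius} validate the only two inference
rules that are not immediate. Provability therefore coincides with the order on
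predicates, and \eqref{eq:graph} identifies the hom-posets of the two categories.
Law \eqref{eq:compose} identifies their compositions.

\paragraph{Bibliographic remarks}
The theorem and the functor realizing it are Patterson's
\cite[\S8 and Appendix A]{Pat17}. He traces the idea to a remark of Carboni and
Walters \cite{CW87}, from whom the basic structure recalled in
Section~\ref{sec:birel} also comes.

The closest later work is that of Bonchi, Santamaria, Seeber, and Soboci\'nski
\cite{BSSS21}. They show that $\B(-,I)$, restricted to maps, is an elementary
existential doctrine (their Theorem~20), and that bicategories of relations form
a reflective subcategory of such doctrines (see their Theorem~28). Together with
soundness for doctrines \cite{Jac99}, this offers a second route to the theorem.
On that route one verifies the doctrine axioms, proves that the binary predicates
of any doctrine form a bicategory of relations, and compares the result with
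$\B$. We borrow their starting point, namely predicates as morphisms into $I$ and
substitution as precomposition with maps. We have no counterpart of the middle
step, and one identity supplies the substance of the other two. Their adjunction
is, of course, a further result that we do not obtain.

Formulas are also translated into morphisms with codomain $I$ in \cite{BSS18},
for free bicategories of relations. Lawler \cite{Lawl15} compares the fibrational
and relational semantics of regular logic. Fong and Spivak \cite{FS18}, and
Clingman, Fong, and Spivak \cite{CFS21}, prove reconstruction theorems for
regular categories and their relations using a graphical syntax.

For terms, the one-point rule is a standard law of predicate calculus
\cite{GS93}, closely related to Lawvere's adjoint description of equality
\cite{Lawv70}. Transporting axioms along a faithful functor is folklore. Our
contribution is the reduction of the theorem to the one-point rule for arbitrary
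morphisms.

\section{Categorical logic with product and sum types}\label{sec:types}

Patterson states two further versions of the theorem \cite[\S9.3]{Pat17}. One
adds product types to regular logic. The other adds sum types, disjunction, and
falsity as well, and requires more structure on $\B$.

\begin{definition}
A bicategory of relations is \emph{distributive} if its underlying category has
finite coproducts $(\oplus,O)$, the functor $\oplus$ is monotone, and the
canonical morphisms $\blacktriangledown:A\oplus A\to A$ and
$\blacksquare:O\to A$ have right adjoints $\blacktriangle$ and $\blacklozenge$.
The morphisms of $\DistBiRel$ are those of $\BiRel$ that preserve finite
coproducts.
\end{definition}

\begin{remark}
The definition in \cite[\S9.2]{Pat17} also imposes the Frobenius equations on
$(\blacktriangle,\blacktriangledown)$. That axiom is too strong. Precomposing
$(1\oplus\blacktriangle)(\blacktriangledown\oplus1)=\blacktriangledown\blacktriangle$
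with the injection $\iota_1$ gives $\iota_1=\blacktriangle$, and the other
equation gives $\iota_2=\blacktriangle$. Any two parallel morphisms then satisfy
$R=\iota_1[R,S]=\iota_2[R,S]=S$. We therefore omit the axiom. The resulting class
contains $\Rel$, as intended, and also the original class. Compare the fb-cb rig
categories of \cite{BDS23}, where $\oplus$ obeys the bialgebra equations.
\end{remark}

\begin{theorem}
There is an equivalence $\Cl(\Lang(\B))\simeq\B$
\begin{itemize}
\item in $\DistBiRel$, for every small distributive bicategory of relations $\B$
  in the above sense, with respect to coherent logic with product and sum types;
\item in $\BiRel$, for every small bicategory of relations $\B$, with respect to
  regular logic with product types.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:coherent}, where we also correct the formula
for the braiding of $\oplus$ in the classifying category. It uses a device
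familiar from type theory: a disjunction is an existential quantification over a
two-element type. The laws of $\vee$ then follow from those of $\exists$.

\section{Conclusion and outlook}\label{sec:conclusion}

The Frobenius equations enter the proof only through the zig-zag identities, and
in the regular case those enter only through \eqref{eq:graph} and the one-point
rule. This small interface should make the theorem convenient to formalize in a
proof assistant. We have treated classifying categories only for internal
languages, which is all that the theorems require. Patterson's separate lemmas on
$\Cl(\mathbb T)$ for an arbitrary theory $\mathbb T$ are neither used nor
reproved.

\appendix
\section{Regular logic and bicategories of relations}\label{app:regular}

We use the system of \cite[Appendix A]{Pat17}. A \emph{context}
$\Gamma=\tv x:\tv A$ is a list of distinct typed variables, and these are its
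only terms. Formulas are built from relation symbols and equations by $\top$,
$\wedge$, and $\exists$, and are taken up to renaming of bound variables. The
expression $\tv x=\tv y$ abbreviates a conjunction of equations, and
$\exists\tv x$ a string of quantifiers. The inference rules are listed in the
proof of soundness below.

\begin{definition}
The \emph{classifying category} of a theory has lists of types as objects. A
morphism $\tv A\to\tv B$ is a formula $\varphi(\tv x;\tv y)$ in context
$\tv x:\tv A,\ \tv y:\tv B$, up to renaming and provable equivalence. Morphisms
are ordered by provable entailment. On objects, $\otimes$ is concatenation. The
operations on morphisms are
\[
\begin{array}{ll}
  \text{composite} & \exists\tv y.\big(\varphi(\tv x;\tv y)\wedge\psi(\tv y;\tv z)\big),\\
  \text{product} & \varphi(\tv x;\tv y)\wedge\psi(\tv x';\tv y'),\\
  1,\ \sigma,\ \Delta,\ \Del & \tv t=\tv y .
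\end{array}
\]
In the last row $\tv y$ lists the outputs, and $\tv t$ lists the inputs,
respectively unchanged, with two blocks exchanged, twice over, or not at all.
\end{definition}

\begin{definition}
Let $\B$ be a small bicategory of relations. The signature of $\Lang(\B)$ has the
objects of $\B$ as types, and a relation symbol $R:(A_1,\dots,A_n)$ for each
predicate $R$ on $A_1\otimes\dots\otimes A_n$. A context $\Gamma$ denotes the
product $\sem\Gamma$ of its types. A variable denotes its projection, which we
write with the same letter. A formula in context $\Gamma$ denotes a predicate on
$\sem\Gamma$:
\begin{gather*}
  \sem{R(\tv t)}=\tup{\tv t}R,\qquad \sem{t=s}=\eq(t,s),\qquad \sem\top=\top,\\
  \sem{\varphi\wedge\psi}=\sem\varphi\wedge\sem\psi,\qquad
  \sem{\Gamma\mid\exists x{:}A.\varphi}=\exists_A\sem{\Gamma,x{:}A\mid\varphi}.
\end{gather*}
A sequent $\Gamma\mid\varphi\vdash\psi$ is \emph{true} if
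$\sem\varphi\le\sem\psi$. The axioms of $\Lang(\B)$ are the true sequents.
\end{definition}

\begin{remark}
Patterson lets variables stand on either side of a morphism and moves them by
bending wires. With all variables on the input side, his clauses become those
above, so the two theories $\Lang(\B)$ are the same.
\end{remark}

\begin{lemma}[Soundness]
Every theorem of $\Lang(\B)$ is true.
\end{lemma}
\begin{proof}
First, for terms $\tv t:\tv A$ in context $\Gamma$,
\begin{equation}\label{eq:subst}
  \sem{\Gamma\mid\varphi[\tv t/\tv x]}=\tup{\tv t}\,\sem{\tv x:\tv A\mid\varphi}.
\end{equation}
This follows by induction on $\varphi$. The map $\tup{\tv t}$ satisfies
$\tup{\tv t}x_i=t_i$, and precomposition with it commutes with tuples, $\eq$,
$\top$, and $\wedge$. By \eqref{eq:exists}, it passes under a quantifier as
$\tup{\tv t}\otimes1$, which is the tuple of the extended substitution. As a
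special case of \eqref{eq:subst}, adding an unused variable to the context
precomposes with $\pi$.

Now we check that each rule preserves truth.
\begin{itemize}
\item \emph{Identity and cut} say that $\vdash$ is reflexive and transitive.
  \emph{Truth and conjunction} say that $\top$ is greatest and $\wedge$ is a
  meet. All of this holds for predicates.
\item \emph{Substitution} infers $\varphi[\tv t/\tv x]\vdash\psi[\tv t/\tv x]$
  from $\varphi\vdash\psi$. Apply \eqref{eq:subst}.
\item \emph{Existential quantifier}: for $\psi$ in context $\Gamma$, the sequents
  $\Gamma,x\mid\varphi\vdash\psi$ and $\Gamma\mid\exists x.\varphi\vdash\psi$
  follow from each other. This is \eqref{eq:exists}.
\item \emph{Frobenius}:
  $\varphi\wedge\exists x.\psi\vdash\exists x.(\varphi\wedge\psi)$ for
  $x\notin\Gamma$. This is \eqref{eq:frobenius}.
\item \emph{Equality}: $\varphi\vdash x=x$ and
  $(\tv x=\tv y)\wedge\varphi\vdash\varphi[\tv y/\tv x]$. The first is true by
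  \eqref{eq:eq}. For the second, let
  $p=\sem{\Gamma,\tv z\mid\varphi[\tv z/\tv x]}$ with $\tv z$ fresh, and let
  $a=\tup{\tv x}$ and $b=\tup{\tv y}$. By \eqref{eq:eq} and \eqref{eq:subst}, the
  three formulas in the rule denote $\eq(a,b)$, $\tup{1,a}p$, and $\tup{1,b}p$.
  Apply \eqref{eq:leibniz}.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}
For every small bicategory of relations $\B$, the classifying category
$\Cl(\Lang(\B))$ is a bicategory of relations equivalent to $\B$ in $\BiRel$.
\end{theorem}
\begin{proof}
Put $F(A_1,\dots,A_n)=A_1\otimes\dots\otimes A_n$. Say that
$\varphi(\tv x;\tv y)$ \emph{defines} $R:F\tv A\to F\tv B$ if it denotes
$\widehat R$, and in that case put $F[\varphi]=R$.

\emph{Hom-posets.} By soundness and the choice of axioms, a sequent is provable
exactly when it is true. Every predicate is denoted by an atomic formula. So the
morphisms $\tv A\to\tv B$ form a poset isomorphic to $\B(F\tv A\otimes F\tv B,I)$.
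By \eqref{eq:graph}, $F$ is well defined and is an order isomorphism on each
hom-poset.

\emph{Operations.} Write $x$ for $\tup{\tv x}$, and so on. By \eqref{eq:subst}, a
formula $\varphi(\tv x;\tv y)$ that defines $R$ denotes $\eq(xR,y)$ in any
context containing its variables. Suppose also that $\psi$ defines $S$. By
\eqref{eq:compose} and \eqref{eq:eq}, the three rows in the definition of the
classifying category denote
\begin{align*}
  \exists\big(\widehat{xR}\wedge\eq(\pi'S,\pi z)\big)&=\eq(xRS,z),\\
  \eq(xR,y)\wedge\eq(x'S,y')&=\eq\big(\tup{x,x'}(R\otimes S),\tup{y,y'}\big),\\
  \textstyle\bigwedge_i\eq(t_i,y_i)&=\eq(\tup{\tv t},y).
\end{align*}
So they define $RS$, $R\otimes S$, and the map $\tup{\tv t}$ on the inputs, which
is $1$, $\sigma$, $\Delta$, or $\Del$ as required. Thus the operations are well
defined on equivalence classes, and $F$ preserves them strictly.

\emph{Axioms.} Define $\nabla$ and $\Cre$ in the classifying category as the
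preimages under $F$ of those in $\B$. Concatenation of lists is associative and
unital. Every other axiom, including those of a category, monotonicity, and the
adjunctions, is a statement about equations and inequalities between parallel
morphisms built from the operations. Since $F$ preserves the operations and both
preserves and reflects $\le$, each axiom is inherited from $\B$.

\emph{Inverse.} Let $G$ send an object $A$ to the list $(A)$, and a morphism to
its preimage under $F$. Then $G$ is a monotone functor and $F(G(-))$ is the
identity. The preimages of identity morphisms give isomorphisms
\[
  GA\otimes GB\cong G(A\otimes B),\qquad ()\cong GI,\qquad \tv A\cong G(F\tv A).
\]
We need the first two to make $G$ a morphism of $\BiRel$, and the third to be
natural and monoidal. Each of these conditions is an equation whose two sides
have the same image under $F$. It holds because $F$ is faithful.
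\end{proof}

\section{Coherent logic and distributive bicategories of relations}
\label{app:coherent}

Let $\B$ be a small distributive bicategory of relations. Note first that any
morphism $f$ with a right adjoint $g$ is a map, since
\[
  \Delta(f\otimes f)\le fg\Delta(f\otimes f)\le f\Delta(gf\otimes gf)\le f\Delta,
  \qquad \Del\le fg\Del\le f\Del .
\]
Up to unitors, the injections $\iota_1,\iota_2$ are $1\oplus\blacksquare$ and
$\blacksquare\oplus1$. These have right adjoints, so the injections are maps.
Put $j_i=1_U\otimes\iota_i$.

\begin{lemma}[Cases]
The object $U\otimes O$ is initial, and $Q\mapsto(j_1Q,j_2Q)$ is an order
isomorphism
\[
  \B(U\otimes(A\oplus B),Z)\cong\B(U\otimes A,Z)\times\B(U\otimes B,Z).
\]
Its inverse $[-,-]$ takes pairs of maps to maps, and
$(f\otimes1)[Q_1,Q_2]=[(f\otimes1)Q_1,(f\otimes1)Q_2]$.
\end{lemma}
\begin{proof}
By \eqref{eq:zigzag}, $Q\mapsto(\eta_U\otimes1)(1_U\otimes Q)$ is an order
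isomorphism $\B(U\otimes X,Z)\cong\B(X,U\otimes Z)$, natural in $X$. This reduces
the first sentence to the case $U=I$, where it is the universal property of
coproducts together with monotonicity of copairing. The equations asserted by the
second sentence hold after precomposition with the maps $j_1$ and $j_2$, so they
hold.
\end{proof}

\begin{lemma}[Joins]
The predicates on $U$ form a distributive lattice with
$p\vee q=\blacktriangle(p\oplus q)\blacktriangledown$ and
$\bot=\blacklozenge\blacksquare$. Precomposition with a map preserves $\vee$ and
$\bot$.
\end{lemma}
\begin{proof}
By adjunction, $p\vee q\le r$ means
$(p\oplus q)\blacktriangledown\le\blacktriangledown r$, that is, $p\le r$ and
$q\le r$. Also $\bot=\blacklozenge\blacksquare_U\,r\le r$. So these are the join
and the least element. Now \eqref{eq:exists} and the previous lemma show that
\[
  p\vee q=\exists_{I\oplus I}[p,q],\qquad \bot=\exists_O\,o,
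\]
where $o$ is the only predicate on $U\otimes O$: in each equation the two sides
have the same upper bounds. Preservation follows from \eqref{eq:exists}. By
\eqref{eq:frobenius},
$r\wedge\exists[p,q]=\exists(\pi r\wedge[p,q])=\exists[r\wedge p,r\wedge q]$,
which is distributivity.
\end{proof}

We now use the system of \cite[Appendix B]{Pat17}. Its additional rules are again
listed in the proof of soundness.

\begin{definition}
The types of $\Lang(\B)$ are generated from the objects of $\B$ by
$\times,1,+,0$, which denote $\otimes,I,\oplus,O$. For each pair of types there
is a function symbol for each map between their denotations, and a relation
symbol for each morphism. Terms denote maps. Variables, pairs, the projections
$\pi_i t$, and the constant $*:1$ are interpreted by the finite products of maps,
and
\[
  \sem{f(t)}=tf,\qquad \sem{\iota_i t}=t\iota_i,\qquad
  \sem{\delta(t,x.r,x'.s)}=\tup{1,t}[r,s],
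\]
where $\delta$ is the case term and the letters on the right stand for
denotations. Formulas are interpreted as before, with $\sem{R(t,s)}=\eq(tR,s)$
and with $\vee,\bot$ as in the last lemma. The axioms are the true sequents.
\end{definition}

For formulas $\varphi$ in context $\Gamma,x{:}A$ and $\psi$ in context
$\Gamma,x'{:}B$, define a formula in context $\Gamma,w{:}A+B$ by
\[
  \Case(\varphi,\psi)=\exists x.(\varphi\wedge\iota_1x=w)\ \vee\
  \exists x'.(\psi\wedge\iota_2x'=w).
\]

\begin{lemma}[Soundness]
Every theorem of $\Lang(\B)$ is true. Moreover,
\begin{equation}\label{eq:case}
  \sem{\Case(\varphi,\psi)}=\big[\sem\varphi,\sem\psi\big].
\end{equation}
\end{lemma}
\begin{proof}
Equation \eqref{eq:subst} holds for terms as well as formulas. Prove it by
induction, first when $\tv t$ consists of variables and then in general. The new
steps are those for $\vee$ and $\bot$, covered by the last lemma, the immediate
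ones for function symbols, products, and injections, and
\[
  f\tup{1,t}[r,s]=\tup{1,ft}\big[(f\otimes1)r,(f\otimes1)s\big].
\]
The rules of Appendix~\ref{app:regular} are then sound for the same reasons as
before. The additional rules are as follows.
\begin{itemize}
\item \emph{Disjunction, falsity, and distributivity} are the laws of a
  distributive lattice.
\item \emph{Empty}: $\Gamma,x{:}0\mid\top\vdash\bot$. There is only one predicate
  on $\sem\Gamma\otimes O$.
\item \emph{Projection, pair, singleton, and inclusion} assert
  $\pi_i\tup{t_1,t_2}=t_i$, $\tup{\pi_1t,\pi_2t}=t$, $t=*$ for $t:1$, and
  $\delta(\iota_it,x_1.r_1,x_2.r_2)=r_i[t/x_i]$. In each, the two sides denote
  the same map, so \eqref{eq:eq} applies.
\item \emph{Congruence}: $\tv x=\tv y\vdash t=t[\tv y/\tv x]$. Apply
  \eqref{eq:leibniz} to the denotation of $t=t[\tv z/\tv x]$ with $\tv z$ fresh.
\item \emph{Case}: $\exists x.\,\iota_1x=t$ and $\exists x'.\,\iota_2x'=t$ have
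  disjunction $\top$ and conjunction $\bot$. By \eqref{eq:subst}, we may take $t$
  to be a fresh variable $w$. By \eqref{eq:case}, proved next, the two formulas
  denote $[\top,\bot]$ and $[\bot,\top]$, which are complementary by the lemma on
  cases.
\end{itemize}

To prove \eqref{eq:case}, let $h$ be its right side, and let $u$ be the tuple of
the variables of $\Gamma$. In context $\Gamma,w,x$, the formula
$\varphi\wedge\iota_1x=w$ denotes $\tup{u,x\iota_1}h\wedge\eq(x\iota_1,w)$. This
is at most $\tup{u,w}h$ by \eqref{eq:leibniz}. By \eqref{eq:exists}, the first
disjunct is at most $h$, and the same holds for the second.

The reverse inequality can be tested on $j_1$ and $j_2$. Precomposing with $j_1$
substitutes $\iota_1x_0$ for $w$, where $x_0{:}A$ is fresh. It turns $h$ into
$\sem{\varphi[x_0/x]}$ and the first disjunct into
$\exists x.(\varphi\wedge\iota_1x=\iota_1x_0)$. The former is below the latter,
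with witness $x_0$: for any map $a$ and predicate $r$, \eqref{eq:exists} gives
$\tup{1,a}r\le\tup{1,a}\pi\,\exists r=\exists r$. The argument for $j_2$ is the
same.
\end{proof}

\begin{definition}
The \emph{classifying category} now has types as objects, with $\otimes,I,\oplus,O$
given by $\times,1,+,0$. Its morphisms are classes of formulas $\varphi(x;y)$
with one input and one output variable. Composites and identities are as before,
and the other operations are
\[
\begin{array}{ll}
  \varphi\otimes\psi & \varphi(\pi_1x;\pi_1y)\wedge\psi(\pi_2x;\pi_2y),\\
  \sigma & \pi_1x=\pi_2y\wedge\pi_2x=\pi_1y,\\
  \Delta,\ \Del,\ \blacktriangledown,\ \blacksquare &
    \tup{x,x}=y,\quad \top,\quad \delta(x,x_1.x_1,x_2.x_2)=y,\quad \bot,\\
  \varphi\oplus\psi &
    \Case\big(\exists y_1.(\varphi(x_1;y_1)\wedge\iota_1y_1=y),\
              \exists y_2.(\psi(x_2;y_2)\wedge\iota_2y_2=y)\big),\\
  \text{braiding of }\oplus & \Case(\iota_2x_1=y,\ \iota_1x_2=y).
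\end{array}
\]
Here $\Case$ binds $x_1$ and $x_2$, and the input $x$ plays the role of $w$.
\end{definition}

\begin{remark}
These are Patterson's formulas up to provable equivalence, except for the last.
His version places both quantifiers outside the disjunction, and so defines the
empty relation in $\Rel$ whenever either summand is empty. Under his original
definition of distributivity the difference is invisible, since all parallel
morphisms coincide.
\end{remark}

\begin{theorem}
For every small distributive bicategory of relations $\B$, there is an
equivalence $\Cl(\Lang(\B))\simeq\B$ in $\DistBiRel$. If sum types, $0$, $\vee$,
and $\bot$ are omitted from the logic, there is such an equivalence in $\BiRel$
for every small bicategory of relations.
\end{theorem}
\begin{proof}
Send a type to its denotation and a formula to the morphism it defines. The
formula $R(x,y)$ defines $R$. So, as in Appendix~\ref{app:regular}, we obtain
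order isomorphisms $F$ on hom-posets that preserve composites, identities, and
$\otimes$. A formula $t(x)=y$ defines the map denoted by $t$. With \eqref{eq:eq},
this handles $\sigma$, $\Delta$, $\Del$, and $\blacktriangledown$. There is
nothing to check for $\blacksquare$, as $O$ is initial.

If $\varphi(x_1;y)$ and $\psi(x_2;y)$ define $R$ and $S$, then by \eqref{eq:case}
the formula $\Case(\varphi,\psi)$ denotes
\[
  [\eq(x_1R,y),\eq(x_2S,y)]=\eq(x[R,S],y),
\]
the equation being checked on $j_1$ and $j_2$. So it defines the copairing
$[R,S]$. The last two rows of the definition therefore define
$[R\iota_1,S\iota_2]=R\oplus S$ and the braiding $[\iota_2,\iota_1]$.

Take the right adjoints, and the associators and unitors left implicit in
\cite{Pat17}, to be the preimages of those in $\B$. The classifying category then
inherits every axiom from $\B$. This includes the naturality of
$\blacktriangledown$ and $\blacksquare$, which makes $\oplus$ a coproduct. The
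inverse $G$ sends an object to the corresponding basic type. Its comparison
isomorphisms, for both $\otimes$ and $\oplus$, are again the preimages of
identities, and they are coherent because $F$ is faithful.

For the second assertion, delete every clause involving sums, $\vee$, or $\bot$.
What remains uses only Section~\ref{sec:birel} and Appendix~\ref{app:regular}.
\end{proof}

\end{document}
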